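# Shortest Paths in Mazes on Cellular Automata: $\Theta(n)$ Time in 2-Space, $O(n^{3/2+\epsilon})$ in 3-Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1969 Beyer asked how quickly an $n\times n$ cellular automaton, with a fixed number of bits per cell, can mark a shortest path through an $n\times n$ maze. The standard wave algorithm takes $\Theta(n^2)$ time in the worst case. We show that the answer is $\Theta(n)$. The main tool is a sparsity theorem for distances around a face of an unweighted bipartite plane graph.

In every fixed dimension, and for every fixed $\epsilon>0$, an automaton the size of the maze can also mark a simple path at most $1+\epsilon$ times the shortest length in $\Theta(n)$ time. For an $n\times n\times n$ maze it can mark an exactly shortest path in $O(n^{3/2+\epsilon})$ time. The previous bound at this machine size was $O(n^3)$, even for processors that store words. All of the algorithms are deterministic. We do not know whether the exponent $3/2$ is optimal.

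## 1 Introduction

A maze is an array of black and white pixels of edgelength $n$, with a white start and a white finish. A path moves between white pixels that share a side. We put one pixel in each cell of a cellular automaton and ask the automaton to find its way through.

Deciding whether there is a path is well understood. It takes $\Theta(n)$ time in 2-d, by the shrinking methods of Beyer [3] and Levialdi [11], and in 3-d, by Stout's use of clerks [18]. These methods do not produce the path. Lee's wave [10] does, but it advances one pixel per step, and a path may wind through a constant fraction of the maze.

Beyer asked for the time needed to mark a shortest path, or any simple path. Stout [19] reports that both questions have remained open since then. He adds that no $o(n^3)$ algorithm is known for either one in 3-d when the machine is the size of the maze, even if its processors store words. Using $n^{9/2}$ such processors, he marks a shortest path in a 3-d maze in $O(n^{3/2}\log n)$ time.

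We answer both of Beyer's questions, settle the simple path question in every dimension, and nearly match Stout's 3-d time using only $n^3$ finite-state cells. See Table 1.

| Problem | Machine | Previous time [19] | Here |
|---|---|---|---|
| 2-d, shortest or simple path | automaton, size $n^2$ | $O(n^2)$ | $\Theta(n)$ (Theorem 5) |
| 3-d, simple path | automaton or mesh, size $n^3$ | $O(n^3)$ | $\Theta(n)$, length within $1+\epsilon$ (Theorem 7) |
| 3-d, shortest path | automaton or mesh, size $n^3$ | $O(n^3)$ | $O(n^{3/2+\epsilon})$ (Theorem 8) |
| 3-d, shortest path | larger mesh | $O(n^{3/2}\log n)$, size $n^{9/2}$ | $O(n^{9/7+\epsilon})$, size $\Theta(n^{27/7})$ (Corollary 11) |

*Table 1: Time to mark a path. Here $\epsilon>0$ is any constant.*

In 2-d the closest earlier result is the $\Theta(n)$ algorithm of Miller and Stout [12] for a mesh whose processors hold words of $\Theta(\log n)$ bits. It builds the matrix of distances between the border pixels of ever larger squares. The last matrices occupy $\Theta(n^2\log n)$ bits, more than the whole automaton holds. Further, a linear time bound allows the contents of the automaton to cross its middle only a constant number of times, so we cannot afford to work through the matrices in pieces.

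We show that these matrices are mostly redundant: the one for a $b\times b$ square has only $O(b^{5/3})$ nonzero mixed second differences. It can therefore be compressed by sorting and prefix sums, and the compressed form supports fast shortest path computations. All of the compressed data is moved once into a small corner of the automaton. There distances are short enough that logarithmic slowdowns no longer matter.

## 2 Automaton and Mesh Models

A *cellular automaton* is an array of $n^d$ synchronous cells. Each sees its $2d$ neighbors and can tell if one is missing. The finite state set and the transition rule do not depend on $n$. To *mark* a path, each of its pixels other than the start must be flagged with the direction of its predecessor. We write $\operatorname{dist}$ for path distance, and use "pixel" in all dimensions. Subarrays used in a partition are called *blocks*, and a block's *border* is its outermost layer of pixels.

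Marking any path takes $\Omega(n)$ time. Let the white pixels form a square ring, with the start and finish at opposite corners, and blacken one neighbor of the finish. The correct marks next to the start depend on a pixel $\Omega(n)$ cells away.

The notation $\tilde O$ hides factors polylogarithmic in $n$. A *mesh* has the same connections as an automaton, but its processors operate on words of $O(\log n)$ bits. When describing subroutines we allow $\tilde O(1)$ words per processor. This is only a convenience, since these subroutines will be simulated by the automaton.

We assume that $n$ is large, as the finitely many other sizes can use Lee's wave. We also assume that it is a power of 2: pad the maze with black pixels and fold the padding back, so that each cell simulates at most $2^d$ cells. Sizes such as $n^{0.99}$ are rounded to powers of 2. Counters and signals compute these parameters and lay out the corresponding grid lines in $O(n)$ time. A firing squad [17] starts each of the constantly many phases, also in $O(n)$ time.

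### 2.1 Some Relevant Previous Results

**Tiles.** As with Stout's clerks [18], a group of cells can act as one processor. Divide the automaton into *tiles* of edgelength $\lambda$, a sufficiently large power of $\log n$, and run a Turing machine in each. The tiles form a mesh of edgelength $n/\lambda$ with slowdown $\tilde O(1)$. Each tile can also read and write the $O(1)$ bits kept with each of its pixels.

**Sorting and PRAM simulation.** A $d$-dimensional mesh of size $P$ sorts in $O(P^{1/d})$ time [21]. Hence in $\tilde O(P^{1/d})$ time it simulates a step of a PRAM with concurrent access and $\tilde O(P)$ processors and words. Prefix sums, pointer jumping, spanning forests and paths in trees take $\tilde O(1)$ PRAM steps with a near-linear number of processors [8].

**All-pairs shortest paths.** For a weighted graph of $q$ vertices this takes $O(q)$ time on a 2-d mesh of size $q^2$ [23], and by simulation on a 3-d mesh of that size. On a 3-d mesh of size $q^{9/4}$ it takes $O(q^{3/4}\log q)$ time. See [19, Sections 2.1 and 3.1, Corollary 3].

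**Approximate distances and clusters.** The following deterministic results for undirected graphs with $N$ vertices and $E$ edges are needed only in Sections 5 and 6.

- (a) For fixed $\epsilon,\gamma>0$, an unweighted graph has a subgraph with $O(N^{1+\gamma})$ edges in which every distance $x$ grows to at most $(1+\epsilon)x+O(1)$. It can be found in polynomial time [4].
- (b) For fixed $\epsilon>0$, a PRAM finds a $(1+\epsilon)$-approximate shortest path tree with near-linear work in polylogarithmic time [16, Theorem 1.1].
- (c) Within the same bounds, given $R$, a PRAM partitions an unweighted graph into clusters of diameter at most $4R$ with $\tilde O(E/R)$ edges between clusters [15, Theorem 1.1, with every vertex a terminal].

### 2.2 Summarizing Blocks

Tiles alone cannot give linear time because of their slowdown. We use them only over short distances, and cover long distances with bare cells.

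**Lemma 1.** *Fix $d$ and $\eta>0$, and divide the array into blocks of edgelength $b$. Suppose a computation has three steps.*

1. *Each block computes a summary of at most $\sigma$ words from its pixels.*
2. *From all of the summaries, a reply of at most $\sigma$ words is computed for each block.*
3. *Each block computes $O(1)$ bits per pixel from its pixels and its reply.*

*Suppose that for one block, steps 1 and 3 take time $T\ge b'$ on a mesh of edgelength $b'\ge b$, where $(b'/b)^dT=\tilde O(n^{1-\eta})$. Suppose also that $\sigma(n/b)^d=\tilde O(n^{d(1-\eta)})$, and that step 2 takes $\tilde O(n^{1-\eta})$ time on a mesh of edgelength $\tilde O(n^{1-\eta})$. Then an automaton performs the computation in $O(n)$ time.*

*Proof:* Group the tiles into cubes with $b'$ tiles on an edge. Each cube covers $(\lambda b'/b)^d$ blocks and processes them one after another. It spreads a block's pixels over its tiles by $\tilde O(1)$ sorts. Thus steps 1 and 3 take $\tilde O(n^{1-\eta})=o(n)$ time.

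Each cube stores its summaries, one word per tile, in a corner subcube with $\tilde O(b'n^{-\eta})$ tiles on an edge. We slide these subcubes together, one dimension at a time, as follows. On a line of cells with equally many sources and targets, every source puts its symbol on a belt. The belt moves left, turns around at the end of the line, and moves right. Each target removes the first symbol that reaches it moving right. In $O(n)$ steps the $j$th source's symbol arrives at the $j$th target, for every $j$.

The summaries now fill a cube of edgelength $\tilde O(n^{1-\eta})$, and their positions determine which blocks they came from. Tiles perform step 2 in $o(n)$ time, and belts return the replies. $\Box$

**Lemma 2.** *Suppose that some pixels point to neighbors, forming no cycles, and that one pixel is distinguished. In any fixed dimension an automaton can mark all pixels reached from it in $O(n)$ time.*

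*Proof:* Apply Lemma 1 with $b=b'=\sqrt n$. For each border pixel and for the distinguished pixel, the summary gives the next border pixel reached, if there is one. Thus $\sigma=O(b^{d-1})$. The reply lists the border pixels reached from the distinguished pixel, and step 3 fills in the rest. Each step is pointer jumping on a simulated PRAM. $\Box$

## 3 Distances Around a Face

Let $G$ be a connected unweighted bipartite graph with $E\ge1$ edges, drawn without crossings in a disk. Suppose it meets the boundary exactly in the *terminals* $t_0,\dots,t_{k-1}$, in cyclic order, with indices taken mod $k$. Define
$$\mu(i,j)=\operatorname{dist}(t_i,t_j)+\operatorname{dist}(t_{i+1},t_{j+1})-\operatorname{dist}(t_i,t_{j+1})-\operatorname{dist}(t_{i+1},t_j).$$
If terminals $a,b,c,e$ occur in this cyclic order then shortest paths from $a$ to $c$ and from $b$ to $e$ meet. Exchanging their tails gives the *Monge inequality*
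$$\operatorname{dist}(a,c)+\operatorname{dist}(b,e)\ge \operatorname{dist}(a,e)+\operatorname{dist}(b,c).\tag{1}$$
In particular $\mu(i,j)\ge0$ for $i\ne j$. The nonzero values of $\mu$ are known as the *core* of the distance matrix [6].

Abboud, Gawrychowski, Mozes and Weimann [1] showed that unweighted planar metrics can be compressed, and Rotbart and Weimann [14] recently gave distance labels of size $\tilde O(E^{1/3})$ for the vertices of a face. We need an encoding that a mesh can read off from the matrix, and for this we bound the core itself. The cuts in the proof are versions of the bisectors in [13], where fact (i) below appears for consecutive vertices of a face, and of the cut packings in [7]. The final count follows Székely's method [20].

**Theorem 3.** *For $G$ as above, at most $6kE^{1/3}$ pairs $i<j$ have $\mu(i,j)\neq0$.*

*Proof:* Call the boundary arc from $t_i$ to $t_{i+1}$ *gap $i$*, and put
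$$f_i(v)=\operatorname{dist}(t_{i+1},v)-\operatorname{dist}(t_i,v).$$
Since $f_i(t_{j+1})-f_i(t_j)=\mu(i,j)$, the function $f_i$ is nondecreasing along $t_{i+1},t_{i+2},\dots,t_i$. We need two more facts.

- (i) The ends of an edge have different values of $f_i$ for at most two indices $i$, and then the values differ by 2.
- (ii) Each $f_i$ is monotone along every shortest path between terminals.

For an edge $vw$ let $g(x)=\operatorname{dist}(t_x,v)-\operatorname{dist}(t_x,w)$. This is $\pm1$ because $G$ is bipartite. The vertices closer to $v$ induce a connected subgraph, since a shortest path from one of them to $v$ stays closer to $v$. The same holds for $w$. These subgraphs are disjoint, so by planarity $g$ changes sign at most twice around the boundary. As $f_i(v)-f_i(w)=g(i+1)-g(i)$, this proves (i).

If a shortest path from $t_x$ to $t_y$ goes from $v$ to $w$, then $g(x)=-1$ and $g(y)=1$. Hence $g$ is nondecreasing on the arc from $x$ to $y$ and nonincreasing on the other arc. Which arc contains gap $i$ does not depend on the edge, and (ii) follows.

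Call a pair $i<j$ with $\mu(i,j)>0$ a *chord*, and let $K$ be the number of chords. The *cut* of a chord consists of the edges leaving $\{v:f_i(v)\le f_i(t_j)\}$. The terminals in this set are exactly $t_{i+1},\dots,t_j$. For fixed $i$, different chords have different thresholds $f_i(t_j)$, all of the same parity. By (i), each edge is therefore in at most two cuts.

Regard the gaps as extra edges. The cut then gains gaps $i$ and $j$ and no others, and its dual has all degrees even. A dual cycle through the outer face gives a curve inside the disk from gap $i$ to gap $j$. This curve avoids the vertices and crosses only edges of the cut, each at most once. Choose one such curve for each chord, and let $n_F$ be the number that meet the face $F$. Each curve crosses some number $\ell\ge1$ of edges of $G$ and meets at most $\ell+1$ faces. Hence
$$\sum_F n_F\le4E.$$

We claim that $n_F\le k$. Suppose two chords $\{p,q\}$ and $\{p',q'\}$ have curves meeting $F$, where $p,q,q',p'$ are distinct and in this cyclic order. Take a terminal $x$ between gaps $q$ and $q'$, and a terminal $y$ between gaps $p'$ and $p$. They are on the same side of each cut, so by (ii) a shortest path between them uses no edge of either cut. Now follow the first curve from gap $q$ to $F$, cross $F$, and follow the second curve to gap $q'$. This separates $x$ from $y$ and meets $G$ only in edges of the two cuts, a contradiction.

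Thus any two chords whose curves meet $F$ either interleave or share an end. Distinct chords with the same value of $i+j \bmod k$ do neither, since they are parallel in a regular $k$-gon. This proves the claim.

The curves of interleaved chords intersect, and so meet a common face. The number of interleaved pairs is therefore at most $\sum_F n_F^2/2\le2kE$. On the other hand, the chords form a simple graph on $k$ points of a circle. If $K\ge4k$, the crossing lemma [2] says that it has at least $K^3/(64k^2)$ crossings. So either $K<4k$ or $K^3\le128k^3E$. $\Box$

**Corollary 4.** *The distances between terminals can be stored in $\tilde O(kE^{1/3})$ words, built from their matrix by sorting and prefix sums. Given this structure and values $x(t_i)$, a PRAM with $\tilde O(k)$ processors and additional words computes*
$$\min_i\,\bigl(x(t_i)+\operatorname{dist}(t_i,t_j)\bigr)$$
*for all $j$, with minimizing indices, in $\tilde O(1)$ steps.*

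*Proof:* Store row 0. For each $s$ and each multiple $a$ of $2^s$ with $a+2^s<k$, store the sequence
$$j\mapsto\operatorname{dist}(t_{a+2^s},t_j)-\operatorname{dist}(t_a,t_j)$$
as a list of runs of equal values. It changes from $j$ to $j+1$ only if $\mu(i,j)\ne0$ for some $a\le i<a+2^s$. Thus for each $s$ there are $O(kE^{1/3})$ runs in total. Any matrix entry is the sum of an entry of row 0 and $O(\log k)$ values found by binary search.

The minima are found by the Monge searching used by Fakcharoenphol and Rao [5]. Each pair $i\ne j$ is split by exactly one pair of sibling dyadic intervals $I\ni i$ and $J\ni j$. Omit indices with $x(t_i)=\infty$. By (1), the least minimizing $i\in I$ is nonincreasing in $j\in J$. Solve for the middle $j$, split $I$ at its minimizer, and recurse on both halves in parallel. This takes $O(\log k)$ rounds, each examining $O(|I|+|J|)$ entries. Finally each $j$ takes the least of its $O(\log k)$ results and $x(t_j)$. $\Box$

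## 4 Shortest Paths in 2-Space

**Theorem 5.** *There is a deterministic 2-d cellular automaton which, given an $n\times n$ maze, in $O(n)$ time builds a shortest path tree from the start to all reachable pixels, and marks a shortest path to the finish if there is one. This time is optimal.*

The proof applies Lemma 1 with $b=b'=n^{0.99}$ and $\eta=0.01$. See Algorithm A.

> 1. In each block, compute the distances within the block between its border pixels, and compress them.
> 2. Gather the summaries and compute the distance from the start to every border pixel.
> 3. Return these distances and extend them to the interiors of the blocks.
> 4. Point each pixel at a neighbor closer to the start, and follow the pointers from the finish.
>
> *Algorithm A: Shortest path in a 2-d maze*

### 4.1 Within a Block

Step 1 begins with the recursion of Miller and Stout [12]. For each square of a quadtree on the block, we find the distances within that square among the border pixels of its four quadrants, and the start if it is present. A square of edgelength $s$ has $O(s)$ such pixels. Given the matrices of its quadrants, all-pairs shortest paths finds its own in $O(s)$ time. Keeping the matrices of all levels uses $\tilde O(1)$ words per processor, and the total time is $\tilde O(b)$.

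Each connected component of the block's white pixels is a bipartite plane graph whose terminals are its border pixels. To put it in the form of Section 3, push the boundary of the block slightly outward between consecutive terminals. The components have at most $4b$ terminals in total and at most $2b^2$ edges each. Corollary 4 therefore compresses all of their matrices into $\tilde O(b^{5/3})$ words, in $\tilde O(b)$ time.

The summary also gives the color, component and terminal index of each border pixel. In the block containing the start, it gives the start's distances to the border within the block. All of the summaries together occupy $\tilde O(n^2/b^{1/3})=\tilde O(n^{1.67})$ words.

Step 3 runs the quadtree downward. A shortest path from the start to a pixel $v$ of a square ends with a portion inside the square, which begins at a border pixel of the square or at the start. Hence the true distances to the square's border, together with its stored matrix, determine the true distances to the borders of its quadrants. This again takes $\tilde O(b)$ time. Each pixel keeps only its distance mod 3, or the fact that it is unreachable. That is enough for it to recognize a neighbor whose distance is one less, and Lemma 2 then completes step 4.

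### 4.2 Between Blocks

Let $\Gamma$ be the graph on the start and all border pixels, with vertices numbered $1,\dots,V$, where $V=\Theta(n^{1.01})$. Vertices in the same component of a block are joined by an edge whose weight is their distance within the block. Adjacent white pixels in different blocks are joined with weight 1. Distances in $\Gamma$ equal those in the maze, so the following lemma completes the proof of Theorem 5.

**Lemma 6.** *Given the summaries, a 2-d mesh of edgelength $n^{0.99}$ finds all distances from the start in $\Gamma$ in $\tilde O(n^{0.99})$ time.*

*Proof:* We use the hub method of Ullman and Yannakakis [22]. To be deterministic we choose hubs that hit shortest paths with a given number of edges, as in [9]. There is no room to store these paths, so they are recomputed whenever they are needed.

Let $\operatorname{dist}_j(u,v)$ be the least weight of a walk in $\Gamma$ with at most $j$ edges, and let $h=n^{0.03}$. By Corollary 4, one Bellman–Ford relaxation of all edges takes $\tilde O(1)$ PRAM steps, using $\tilde O(V)$ processors and words in addition to the summaries. Thus $\operatorname{dist}_j(u,\cdot)$ for all $j\le2h$, with minimizing predecessors, takes $\tilde O(h)$ steps and $\tilde O(Vh)=\tilde O(n^{1.04})$ processors and words per source $u$.

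*Sweeps.* Divide the mesh into $n^{0.23}$ squares of edgelength $n^{0.875}$, and give each a copy of all the summaries. A square has $n^{1.75}$ processors, so it can handle $n^{0.71}$ sources at once in $\tilde O(hn^{0.875})$ time. The whole mesh handles $n^{0.94}$ sources at once. A *sweep* through all $V$ sources thus takes
$$\tilde O(n^{0.07}\cdot n^{0.03}\cdot n^{0.875})=\tilde O(n^{0.975})$$
time, with no communication between squares.

*Choosing hubs.* Whenever $\operatorname{dist}_h(u,v)<\operatorname{dist}_{h-1}(u,v)$, the predecessors give a walk $\pi(u,v)$ of weight $\operatorname{dist}_h(u,v)$. It has exactly $h$ edges, and its $h+1$ vertices are distinct. We construct a set $H$ of *hubs* which contains the start and meets every $\pi(u,v)$.

Let $z=h\lg^3n$. There are at least $h\lg V$ primes in $[z,2z]$. The difference of two vertex numbers has at most $\lg V$ prime factors, so two vertices are congruent modulo a random one of these primes with probability at most $1/h$. The vertices of $\pi(u,v)$ therefore occupy at least
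$$(h+1)-\binom{h+1}{2}\frac1h=\frac{h+1}{2}$$
residue classes on average. A random class of a random prime meets $\pi(u,v)$ with probability at least $h/(4z)$. Consequently some class meets at least this fraction of any given collection of the paths.

In one sweep we count, for each of the $O(z^2)$ classes, the paths that it meets and that the current $H$ misses. Tracing the paths and treating the $\tilde O(h)$ primes in turn fits within the PRAM bounds above. We then sum the counts over the squares, add the best class to $H$, and distribute the new $H$, in $\tilde O(n^{0.99})$ time.

There are at most $V^2$ paths, so $O((z/h)\log n)=\tilde O(1)$ sweeps suffice. Each class has $O(V/z)$ vertices, so $|H|=O((V/h)\log n)=\tilde O(n^{0.98})$.

*Using hubs.* For a reachable vertex $v$, take a shortest path from the start having as few edges as possible. Cut it into pieces of exactly $h$ edges and a shorter remainder. The ends $u,u'$ of a full piece satisfy
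$$\operatorname{dist}(u,u')=\operatorname{dist}_h(u,u')<\operatorname{dist}_{h-1}(u,u'),$$
so the piece can be replaced by $\pi(u,u')$. The result is a shortest path on which consecutive hubs, and the last hub and $v$, are at most $2h$ edges apart.

One more sweep, with the hubs divided evenly among the squares, finds $\operatorname{dist}_{2h}$ between all pairs of hubs. This matrix has $\tilde O(n^{1.96})$ entries and fits in the mesh. All-pairs shortest paths on it takes $\tilde O(n^{0.98})$ time and gives the true distance from the start to every hub. Starting from these values, $2h$ further relaxations in one square give the true distance to every vertex. $\Box$

## 5 Simple Paths in Any Dimension

Theorem 3 depends on planarity. If the path need only be nearly shortest then small summaries exist in every dimension.

**Theorem 7.** *For every fixed $d\ge2$ and $\epsilon>0$ there is a deterministic $d$-dimensional cellular automaton which, given a solvable maze of edgelength $n$, marks a simple path from start to finish of length at most $1+\epsilon$ times the shortest. It takes $O(n)$ time, which is optimal for marking any simple path.*

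*Proof:* We first find some simple path, using Lemma 1 with $b=b'=\sqrt n$. A block's summary gives the component within the block of each white border pixel, and of the start and finish. Step 2 forms the graph whose vertices are these components and whose edges are the maze edges between blocks. In a spanning forest it finds the path from the start's component to the finish's. The reply gives the entry and exit pixels of each component on this path, with the connecting edges. Step 3 joins them along a spanning tree of the component. No component is used twice, so the path is simple.

It now suffices to select about $(1+\epsilon)D$ pixels that contain a path, where $D$ is the shortest length, and to apply this procedure to those pixels alone. Run Lee's wave for $n$ steps. If it reaches the finish we are done, so assume $D>n$.

Let $b=n^\delta$ for a small constant $\delta$, and let $\rho=b^{1/4}$ and $W=b^{1/2}$. The *window* of a block consists of it and the $3^d-1$ blocks around it. By shifting copies of the maze, each block obtains its window in $3^d$ tracks. For small enough $\delta$, Lemma 1 permits any serial computation polynomial in $b$ in steps 1 and 3.

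In each component of a block that has a border pixel, greedily choose a maximal set of *net points* whose distances within the block exceed $\rho$. If a component has several net points, they have disjoint balls of at least $\rho/2$ pixels each. There are $O(b^{d-1})$ other such components. Thus a block has $O(b^{d-1/4})$ net points. Make the start and finish net points as well.

For each block, form the unweighted graph on the net points in its window, joining two if their distance within the window is at most $W+2\rho$. The summary is the subgraph given by (a) with $\gamma=1/(8d)$. It has $O(b^{d-1/8})$ edges.

Consider a shortest path. Since $D>b^d$, each of its pixels is in a block component having a border pixel, and so is within distance $\rho$ of a net point. Assign each pixel such a net point, with the start and finish assigned to themselves. Cut the path into $O(D/b)$ pieces of length at most $b/2$. A piece, with its net points and the paths to them, lies in the window of the block where it begins.

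If the piece has length $\ell$, taking every $W$th pixel shows that the net points of its ends are at most $\lceil\ell/W\rceil$ edges apart in that block's graph. They are at most $(1+\epsilon)\ell/W+O(1)$ edges apart in its summary. The union of the summaries therefore has a path from start to finish with at most $(1+\epsilon)D/W+O(D/b)$ edges.

Step 2 uses (b) to find a path with at most $1+\epsilon$ times this many edges. In step 3 each of these edges is expanded, by a block that supplied it, into at most $W+2\rho$ maze steps. The marks are then shifted back to their own pixels. At most $((1+\epsilon)^2+o(1))D$ pixels are selected, and rescaling $\epsilon$ finishes the proof. $\Box$

## 6 Shortest Paths in 3-Space

**Theorem 8.** *For every fixed $\epsilon>0$ there is a deterministic 3-d cellular automaton which marks a shortest path in a solvable $n\times n\times n$ maze in $O(n^{3/2+\epsilon})$ time.*

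We choose about $n^{3/2}$ hubs and search to a distance of about $n^{3/2}$ from each. The searches must run together, although many may crowd into one part of the maze and there is no room to record where they have been. We store them only at hubs of several scales, and copy the crowded parts of the maze to idle processors.

Let $\beta=n^\delta$ for a small constant $\delta<1/20$, and let $\tau_i=2\beta^i$. Fix a top level $k$ with $n\le\tau_k\le n^2$. Note that $k$ is bounded by a constant.

### 6.1 Hubs

**Lemma 9.** *In $O(n)$ time an automaton can mark sets $H_0\supseteq\dots\supseteq H_k$, all containing the start and finish, such that $H_0$ contains all white pixels, $|H_i|=O(\beta^4n^3/\tau_i)$, and every shortest path of $\tau_i/2$ pixels meets $H_i$.*

*Proof:* For $i\le4$ take all white pixels. For larger $i$ use Lemma 1 with $b=b'=\beta$.

Form a graph with a vertex for each white border pixel and for each block component containing one. Join each such pixel to its component and to its white neighbors in other blocks. There are $O(n^3/\beta)$ edges. Apply (c) with $R=\beta^{i-3}/16$, and let $H_i$ consist of the border pixels incident to edges between clusters. Then $|H_i|=\tilde O(n^3/\beta^{i-2})$, which is within the stated bound.

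If a path misses $H_i$ then all of its border pixels are in one cluster. An edge of our graph represents at most $\beta^3$ maze steps, so the ends of the path are at distance at most $(4R+2)\beta^3<\beta^i-1$. This also holds for a path with no border pixel. Hence a shortest path of $\beta^i$ pixels meets $H_i$. Finally, add to each set the later sets, the start and the finish. $\Box$

### 6.2 Many Searches at Once

Let $b_i=\min(\tau_i,n)$, and partition the maze into *$i$-cubes* of edgelength $b_i$. An *$i$-job* is a nonempty set of *seeds* in $H_i$, all in one $i$-cube, with integer starting times $0\le r(u)\le\tau_i$. It defines
$$f(v)=\min_u\bigl(r(u)+\operatorname{dist}(u,v)\bigr),\qquad X=\{v:f(v)\le\tau_i\}.$$
Its output is $f$ on $H_i\cap X$. We call $X$ its *region*, and define its *weight* to be $\sum_{j\le i}\tau_j|H_j\cap X|$. By Lemma 9, every job has weight $O(\beta^4n^3)$.

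A 0-job has constant size. Algorithm B reduces any other job to *children* one level down.

> Let $\tau=\tau_{i-1}$. Keep labels on $H_{i-1}$, initially $r$ at the seeds and $\infty$ elsewhere. Only finite labels are stored.
>
> For $p=0,\dots,2\beta-1$, perform stage $p$:
> 1. Select the pixels with labels in $((p-1)\tau/2,\ (p+1)\tau/2]$.
> 2. Group them by $(i-1)$-cube into children, using the label minus $(p-1)\tau/2$ as starting time.
> 3. Solve the children and add $(p-1)\tau/2$ to their outputs. Lower the labels to these values wherever they are smaller.
>
> *Algorithm B: Solving an $i$-job*

Labels are never less than $f$. We claim that before stage $p$ they equal $f$ wherever $f\le p\tau/2$. This is clear for $p=0$.

Suppose $v\in H_{i-1}$ has $p\tau/2<f(v)\le(p+1)\tau/2$, and take a shortest path to $v$ from a minimizing seed $u$. Along it $f$ rises by 1 per step, starting from $r(u)$. If $r(u)>(p-1)\tau/2$ then $u$ is selected in stage $p$, with the correct label. Otherwise the path has $\tau/2$ consecutive pixels with $f$ in $((p-1)\tau/2,\,p\tau/2]$. One of them is in $H_{i-1}$, and it is selected with the correct label. In either case a child gives $v$ its correct label. This proves the claim, and after the last stage the output is correct.

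The claim also shows that every pixel selected in stage $p$ has $f>(p-1)\tau/2$. Since $f$ changes by at most 1 along an edge, the regions of that stage's children lie where
$$(p-3)\tau/2<f\le(p+1)\tau/2.$$
They are thus contained in $X$. A pixel occurs in at most 4 stages, and in at most 27 children per stage. Hence *the children of a job have total weight at most 108 times its own.*

Let $m=n/\beta$ and $m_i=\min(\beta b_i,m)$. An *$i$-machine* is a mesh of tiles of edgelength $m_i$. A *batch* is a set of $i$-jobs with the same $i$-cube. It is *light* if its total weight is at most $C_i=m_i^3\tau_i/\beta$.

**Lemma 10.** *A light batch of $k$-jobs can be solved by the automaton in $\tilde O(\beta^9\tau_k)$ time.*

*Proof:* A single job always forms a light batch. If $m_i<m$ its weight is at most $54\tau_i^4\le\beta^2\tau_i^4=C_i$. If $m_i=m$ then $C_i\ge n^4/\beta^6$, which exceeds the $O(\beta^4n^3)$ bound on its weight.

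A machine with $m_i<m$ receives, along with its batch, the pixels and hub marks within $2\tau_i$ of the batch's cube in each coordinate. This includes all that its children must receive. A machine with $m_i=m$ instead reads the original maze, which takes $\tilde O(n)=\tilde O(\beta m_i)$ time per parallel access.

We show by induction that, within some time $T_i$, an $i$-machine either solves its batch correctly or reports failure, and that it never fails on a light batch. Weights are not known in advance. A machine simply reports failure when it runs out of space or time, and a batch with more than $m_i^3$ seeds fails immediately. For $i=0$ each processor solves a constant number of jobs, so $T_0=\tilde O(\beta)$.

Let $i\ge1$ and consider a light batch. Its jobs run Algorithm B in lockstep. Their labels, and the inputs and outputs of their children, occupy $O(C_i/\tau_{i-1})=O(m_i^3)$ words, so they fit. Put
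$$e_i=(b_i/b_{i-1})^3,\qquad g_i=(m_i/m_{i-1})^3\le e_i.$$
Using separate memory for each level, the machine acts as $g_i$ machines of level $i-1$.

In each stage, sort the children by cube into $O(e_i)$ batches, and attempt these in *rounds* of $g_i$ at a time. Split each failed batch into two with half as many jobs, and attempt the new generation of batches in the same way. Single jobs never fail, so there are $O(\log n)$ generations.

Within a generation the failed batches are disjoint, and each has weight greater than $C_{i-1}$. Summed over all stages, a given generation thus has at most $108C_i/C_{i-1}=108\beta g_i$ failures. Altogether there are $\tilde O(\beta e_i)$ attempts. Allowing one partly filled round for each stage and generation, there are $\tilde O(\beta e_i/g_i)$ rounds.

Sorting and copying take $\tilde O(\beta m_i)=\tilde O(\beta^2\tau_i)$ time per round. We may therefore take
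$$T_i=\tilde O(\beta e_i/g_i)\,(T_{i-1}+\beta^2\tau_i).$$
Now $\prod_i e_i=(n/2)^3$ and $\prod_i g_i=(n/(2\beta^2))^3$, so $\prod_i e_i/g_i=\beta^6$. Dividing the recurrence by $\tau_i$ and unrolling its constantly many levels gives $T_k/\tau_k=\tilde O(\beta^3\cdot\beta^6)$. $\Box$

### 6.3 Marking the Path

*Proof of Theorem 8:* Let $k$ be least with $\tau_k\ge\beta^7n^{3/2}$, and write $\tau=\tau_k$. There are $q=|H_k|=O(n^{3/2}/\beta^3)$ top-level hubs. Make each one the only seed of a $k$-job, with starting time 0. These jobs have total weight $O(\beta n^{9/2})$, while $C_k\ge\beta^3n^{9/2}$. Thus Lemma 10 finds all distances of at most $\tau$ between hubs, in $\tilde O(\beta^{17}n^{3/2})$ time.

By Lemma 9, consecutive hubs on a shortest path are at most $\tau$ apart. The matrix of $q^2\le m^3$ entries fits in the tiles. All-pairs shortest paths and pointer jumping then give, in $\tilde O(q+n)$ time, a sequence of hubs along a shortest path from start to finish, with consecutive ones at most $\tau$ apart.

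Let $x_a$ be the first hub in this sequence at distance at least $a\tau$ from the start, for each $a$ where there is one. Its distance is less than $(a+1)\tau$. Append the finish as a last element if it is not already one.

For each residue $c$ mod 6 in turn, start Lee's wave simultaneously from all $x_a$ with $a\equiv c$, other than the last element. The pixel $x_{a+1}$ is less than $2\tau$ from $x_a$ and more than $4\tau$ from the other sources. Tracing back from it therefore marks a shortest path from $x_a$, in $O(\tau)$ time. These pieces join to form a shortest path from start to finish. Choosing $\delta<\epsilon/17$ gives the stated time. $\Box$

Expanding to a larger mesh, as Stout does, reduces the time further.

**Corollary 11.** *For every fixed $\epsilon>0$, given a solvable $n\times n\times n$ maze in a corner of a 3-d mesh of size $\Theta(n^{27/7})$ with $O(1)$ words per processor, a shortest path can be marked in $O(n^{9/7+\epsilon})$ time.*

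*Proof:* Let $k$ be least with $\tau_k\ge\beta^4n^{9/7}$, so that $q=O(n^{12/7})$. Any set of at most a suitable constant times $\tau_k/\beta^8$ jobs is light. The $q$ jobs thus form $O(\beta^4n^{3/7})$ light batches. There is room for $\Theta(n^{6/7})$ copies of the maze, made in $O(n^{9/7})$ time, so each batch can have its own simulated automaton. All-pairs shortest paths for the hubs uses $q^{9/4}=O(n^{27/7})$ processors and $O(n^{9/7}\log n)$ time. The path is then marked as above. $\Box$

## 7 Final Remarks

For planar mazes, finite-state cells are as fast as processors with words, and marking a shortest path takes the same order of time as deciding whether there is a path. The constants are enormous, and we made no attempt to reduce them. In particular, Algorithm A relies on $n^{0.99}$ times a power of $\log n$ eventually being less than $n$.

Of the questions about paths in mazes raised in [19], the optimal time for an exactly shortest path in 3-d remains open. On a machine the size of the maze it lies between $\Omega(n)$ and $O(n^{3/2+\epsilon})$. Our exponent comes from balancing the number of hubs against the distance between them, and at that point their distance matrix nearly fills the machine.

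It is also open whether Theorem 5 extends to mazes with bridges, or with one-way passages. Our proof of Theorem 3 uses both planarity and the symmetry of distance. Finally, the metrics in Section 3 can be encoded in $\tilde O(\sqrt{kE})$ bits [1]. Is the core always this small as well?
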